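# Single-index inference for recurrent events when censoring depends on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-index model of Bouaziz, Geffray and Lopez for the mean number of recurrent events before a terminal event. Their central limit theorem requires censoring that is unrelated to the $d$ covariates. We assume only conditional independence. If the censoring and terminal hazards have Hölder orders $\alpha$ and $\beta$ in the covariates and $\alpha+\beta>d/2$, we obtain an asymptotically normal estimator of the index. In the original setting its variance is smaller than the original one. If $\alpha+\beta<d/2$, no estimator is uniformly $\sqrt n$-consistent. With no smoothness of the hazards, the minimax rate is $n^{-2/5}$ in every dimension, provided the covariates act from the start of follow-up. More generally, given working hazards with errors $a$ and $b$, the minimax rate is $n^{-1/2}+n^{-2/5}(ab)^{1/5}$, which improves on the doubly robust rate $n^{-1/2}+ab$.

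## 1. Introduction

Hospital admissions and insurance claims recur until a terminal event, such as death or the end of a contract, stops them. The effect of covariates $Z\in\mathbb R^d$ is often summarized by the mean number $\mu(t|Z)$ of events up to time $t$. Bouaziz, Geffray and Lopez (2010), hereafter BGL, assume that this mean depends on $Z$ only through an index $\theta_0'Z$. Their main theorem (Section 3.3 of their paper) gives a $\sqrt n$ expansion of a least-squares estimator of $\theta_0$, uniformly in a weighting measure $w$. Their assumptions force the censoring law to be free of $Z$ over the observation period. They leave conditionally independent censoring to future work.

Several related problems have been treated. For proportional means, Ghosh and Lin (2002) use a regression model for censoring or for death, and Cortese and Scheike (2026) characterize the efficient censoring augmentation. For a censored single-index regression, Lopez et al. (2013) let censoring depend on a one-dimensional function of $Z$. Sun et al. (2022) study index models for the shape and size of a rate function. Baer et al. (2023) give multiply robust estimators of the marginal mean number of events.

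General theory indicates what to expect without a censoring model. Doubly robust methods turn nuisance errors $a$ and $b$ into an error $n^{-1/2}+ab$. This is optimal for functionals such as the expected conditional covariance (Balakrishnan et al., 2023). For such functionals, the rate $n^{-1/2}$ requires total smoothness $d/2$ (Robins et al., 2009), and uniform consistency fails without smoothness (Robins and Ritov, 1997).

We prove three results for the index under conditionally independent censoring.

1. An expansion of the BGL type holds when $\alpha+\beta>d/2$, with no smoothness of the covariate density or of $E[Z|\theta'Z]$. This covers censoring free of $Z$, with any bounded terminal hazard. The variance is then strictly smaller than that of BGL if the censoring hazard is positive.
2. The threshold $d/2$ cannot be lowered.
3. Given working hazards with errors $a$ and $b$, the minimax rate is $n^{-1/2}+n^{-2/5}(ab)^{1/5}$. If nothing is known about the hazards except a bound, it is $n^{-2/5}$.

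We work on a bounded period with bounded hazards and covariates in a cube. We do not recover the part of the BGL theorem in which $w$ reaches the end of the support of the observation time.

Several of our tools are borrowed. The augmentation is that of Robins and Rotnitzky (1992). Undersmoothing two nuisance estimators on separate samples comes from Newey and Robins (2018) and McClean et al. (2024). Comparing subjects with nearly equal indices follows Ahn and Powell (1993). Using times near zero to remove heterogeneity is familiar from duration analysis (Heckman and Honoré, 1989; Horowitz, 1999).

Section 2 defines the model and the estimator. Section 3 contains the asymptotic results and Section 4 concludes. Technical assumptions and the proofs of the lemmas are in the Appendix.

## 2. Model assumptions and methodology

### 2.1 The regression model

Let $N^*$ count the recurrent events. It is constant after the terminal time $D$, and its dependence on $D$ is otherwise arbitrary. With $C$ the censoring time, we observe $n$ independent copies of $O=(T,\delta,Z,N)$, where $T=D\wedge C$, $\delta=1(D\le C)$ and $N(t)=N^*(t\wedge C)$. Time is scaled so that the period under study is $[0,1]$. The model is
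$$\mu(t|z)=E[N^*(t)|Z=z]=\int_0^t m(s,\theta_0'z)\,ds,\qquad \theta_0=(1,\vartheta_0')',$$
with $d\ge2$ and $m\ge0$ unknown. We write $X$ for the last $d-1$ coordinates of $Z$, and $\dot m(s,u)=\partial_um(s,u)$. A constant $L\ge1$ is fixed throughout.

**Assumption 1.** Given $Z$, the time $C$ is independent of $(N^*,D)$. On $[0,1]$, $C$ and $D$ have conditional hazards $\lambda_C(t|z),\lambda_D(t|z)\le L$.

Let $\Lambda_C,\Lambda_D$ be the cumulative hazards, and put $K=\exp(-\Lambda_C)$ and $S=\exp(-\Lambda_D)$. Let $N^C(t)=1(T\le t,\delta=0)$, $N^D(t)=1(T\le t,\delta=1)$ and $M^C(t)=N^C(t)-\Lambda_C(t\wedge T|Z)$.

### 2.2 Estimation procedure

#### 2.2.1 Heuristics for the rescaled process and the exposure process

Observed events have rate $Km$, and their rate among subjects at risk is $m/S$. In general, neither is a function of the index. Define a rescaled process and an exposure process by
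$$Y(t)=\int_0^t\frac{dN(s)}{K(s|Z)},\qquad R(t)=1-\int_0^t\frac{dM^C(s)}{S(s|Z)K(s|Z)}.$$
Then $dY-Rm\,dt$ has conditional mean zero.

Given estimators $\hat\Lambda_C$ and $\hat\Lambda_D$, estimate $1/K$ and $1/S$ by the product integrals $\hat W_C=\prod(1+d\hat\Lambda_C)$ and $\hat W_D=\prod(1+d\hat\Lambda_D)$. Omitting the argument $Z$, set
$$\hat Y(t)=\int_0^t\hat W_C(s-)\,dN(s),$$
$$\hat R(t)=1+\int_0^t\hat W_D(s-)\{1(T\ge s)\,d\hat W_C(s)-\hat W_C(s-)\,dN^C(s)\}.$$

If the hazards have errors $a$ and $b$, the mean of $d\hat Y-\hat Rm\,dt$ is of order $abt^2\,dt$. For example, $\hat\Lambda_C=\hat\Lambda_D=0$ gives $\hat Y=N$ and $\hat R=1-N^C$. This exposure differs from $1(C>t)$ only when $D\le C\le t$, which has probability $O(t^2)$. The index is the same at all times, so we may use a window $[0,\tau]$ and balance the bias $ab\tau^2$ against the noise
$$\rho=(n\tau)^{-1/2}.$$

Fix $\tau\le1$ and a probability measure $w_0$ on $[0,\tau]$. Split the sample into $20d+23$ folds of a common even size $\nu$, discarding $O(1)$ observations. A *block* consists of three folds. The first yields $\hat\Lambda_C$, the second yields $\hat\Lambda_D$, and the processes $(\hat Y_i,\hat R_i)$ are computed on the third, called the evaluation fold.

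#### 2.2.2 Estimation of the hazards

Any estimators with Property H of Section 5.1 may be used, including fixed working hazards. For a hazard of Hölder order $\alpha$ we use local polynomial least squares, in the spirit of Li and Doss (1995).

Divide $[0,1]^d$ into equal cubes of side $h$, with $\ell=\nu h^d\asymp\log^2n$. For $z$ in a cube $Q$, let $\mathbf p(z)$ list the monomials of degree at most $\lceil\alpha\rceil$ in the coordinates that map $Q$ onto $[0,1]^d$. Put
$$\mathbf G(s)=\ell^{-1}\sum_i1(Z_i\in Q,T_i\ge s)\,\mathbf p(Z_i)\mathbf p(Z_i)',$$
$$\omega_i(s,z)=\ell^{-1}\mathbf p(z)'\mathbf G(s)^{-1}\mathbf p(Z_i)\,1(Z_i\in Q,T_i\ge s).$$
Let $2c_G$ be the least eigenvalue of $L^{-1}\exp(-2L)h^{-d}\int_Q\mathbf p\mathbf p'$. The weights are set to zero if $Q$ contains more than $2L\ell$ points or if $\mathbf G(s)$ has an eigenvalue below $c_G$. Define
$$\hat\Lambda_C(t|z)=\sum_i\int_0^t\omega_i(s,z)\,dN_i^C(s).\tag{2.1}$$
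Define $\hat\Lambda_D$ likewise, with $N^D$ and $\beta$.

#### 2.2.3 A preliminary estimator

We start from an average derivative estimator (compare Powell et al., 1989), computed from one block. Let $\eta=1/\lceil\rho^{-1/(d+1)}\rceil$ and $\zeta=\sqrt\eta$. Divide $[0,1]^d$ into cubes of side $\eta$.

For $z$ in such a cube $Q$, let $\bar Y$ be the average of $\eta^{-d}1_Q(Z_i)\hat Y_i$ over one half of the evaluation fold. Let $\bar R$ be the average of $\eta^{-d}1_Q(Z_i)\hat R_i$ over the other half. With the constant $c_*>0$ of Section 5.1, put
$$\check\mu(t|z)=\int_0^t\frac{d\bar Y(s)}{\bar R(s)\vee c_*}.$$
Let $\hat g_j(t,z)$ be the difference quotient of $\check\mu(t|\cdot)$ in coordinate $j$, truncated to $[-L^2\tau,L^2\tau]$. The step is $\zeta$ if $z_j\le1/2$ and $-\zeta$ otherwise. The preliminary estimator has coordinates
$$\theta_j^{\rm prel}=\iint\hat g_1\hat g_j\,dz\,dw_0\Big/\iint\hat g_1^2\,dz\,dw_0 .$$

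#### 2.2.4 Pairwise updates

An update of a current value $\theta=(1,\vartheta')'$ uses ten new folds.

One fold cuts $\theta'[0,1]^d$ into $k=\lfloor n^{2/3}\rfloor$ intervals $I_1,\dots,I_k$, at the empirical quantiles of $\theta'Z$ of orders $l/k$. Put $\kappa(z,\tilde z)=k$ if $\theta'z$ and $\theta'\tilde z$ lie in the same interval, and $\kappa(z,\tilde z)=0$ otherwise.

One block yields a new copy $\hat g$ of $\hat g_1$. Two further blocks have evaluation folds $\mathcal A$ and $\mathcal B$. For $i\in\mathcal A$ and $j\in\mathcal B$, let
$$\Phi_t(O_i,O_j)=\kappa(Z_i,Z_j)(X_i-X_j)\,\hat g(t,Z_i)\int_0^t(\hat R_j\,d\hat Y_i-\hat R_i\,d\hat Y_j).$$
With $x^{\otimes2}=xx'$, set $U(t)=\nu^{-2}\sum_{i,j}\Phi_t(O_i,O_j)$ and
$$J(t)=\nu^{-2}\sum_{i,j}\kappa(Z_i,Z_j)(X_i-X_j)^{\otimes2}\,\hat g(t,Z_i)\int_0^t\hat R_i(s)\hat R_j(s)\,\hat g(ds,Z_i).$$
The update with measure $w$ is
$$\vartheta^+(w)=\vartheta+\Big(\int J\,dw\Big)^{-1}\int U\,dw.$$
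Undefined inverses and ratios are set to zero.

Starting from $\theta^{\rm prel}$, make $2d+1$ updates with $w_0$ and a last update with $w$. The estimator $\hat\vartheta(w)$ is the average of the results over all cyclic permutations of the folds.

## 3. Asymptotic results

Assumptions 2 and 3 and Property H are stated in Section 5.1. Assumption 2 asks for a covariate density bounded above and below, two derivatives of the link and a second moment of $N^*$. Assumption 3 says that the covariates act from time zero. Property H$(a)$ says that the error of a hazard estimator is a drift of size $a$ plus a local martingale noise. The symbol $\lesssim$ hides constants depending only on $d$ and the constants in these conditions.

Let $\mathcal W$ be the set of probability measures $w\le Lw_0$ such that $\int\operatorname{Var}\mu(t|Z)\,dw(t)\ge\tau^2/L$. Define
$$g(t,z)=\int_0^t\dot m(s,\theta_0'z)\,ds,\qquad \chi(Z)=E[X|\theta_0'Z],\qquad \dot\mu_t=g(t,Z)\{X-\chi(Z)\},$$
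$$\psi_t(O)=\dot\mu_t\Big\{Y(t)-\int_0^tR(s)\,\mu(ds|Z)\Big\},\qquad\psi_w=\int\psi_t\,dw(t),\qquad\Sigma_w=\int E\dot\mu_t^{\otimes2}\,dw(t).$$

### 3.1 The main lemma

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $w_0\in\mathcal W$. Let $\hat\Lambda_C$ and $\hat\Lambda_D$ have Properties H$(a)$ and H$(b)$. Suppose that $\rho\to0$ and $ab\tau^2\lesssim\rho$. Then $\theta^{\rm prel}-\theta_0=O_P(\zeta)$.*

*Consider an update whose input is independent of its ten folds and satisfies $\Delta:=\vartheta_0-\vartheta=o_P(1)$.*

*(1) There is a constant $\tau_*\in(0,1]$ such that, if $\tau\le\tau_*$,*
$$\vartheta^+(w_0)-\vartheta_0=O_P(\rho+\zeta\|\Delta\|+\|\Delta\|^2).$$
*In this bound and in the bound for $\theta^{\rm prel}$, the law may vary with $n$.*

*(2) Suppose that the law and $w_0$ are fixed, $\tau=1$, both hazard estimators are consistent, and $\sqrt n\,ab\to0$. Then $\Sigma_w^{-1}$ is bounded on $\mathcal W$ and, uniformly in $w\in\mathcal W$,*
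$$\vartheta^+(w)-\vartheta_0=\Sigma_w^{-1}\frac1{2\nu}\sum_{i\in\mathcal A\cup\mathcal B}\psi_w(O_i)+o_P(n^{-1/2})+O_P(\zeta\|\Delta\|+\|\Delta\|^2).$$

The proof is in Section 5.3.

### 3.2 Asymptotic normality

Put $\psi_w^0=\int\dot\mu_t\{Y(t)-\mu(t|Z)\}\,dw(t)$ and $V_w^0=\Sigma_w^{-1}\operatorname{Var}(\psi_w^0)\Sigma_w^{-1}$. The summand in the BGL expansion is $\psi_w^0$ plus a Kaplan–Meier term. That term contains the factor $E[\dot\mu_t\,\mu(ds|Z)]$, which vanishes because $E[\dot\mu_t|\theta_0'Z]=0$. Thus $V_w^0$ is the variance implied by their expansion.

**Theorem 2.** *Fix a law satisfying Assumptions 1 and 2. Take $\tau=1$ and $w_0\in\mathcal W$. Suppose the hazard estimators are consistent and have Properties H$(a)$ and H$(b)$, with $\sqrt n\,ab\to0$. Then*
$$\sup_{w\in\mathcal W}\Big\|\hat\vartheta(w)-\vartheta_0-\Sigma_w^{-1}\frac1n\sum_{i=1}^n\psi_w(O_i)\Big\|=o_P(n^{-1/2}).$$
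*Hence $\sqrt n\{\hat\vartheta(w)-\vartheta_0\}\Rightarrow\mathcal N(0,V_w)$, where $V_w=V_w^0-\Sigma_w^{-1}\Gamma_w\Sigma_w^{-1}$ and*
$$\Gamma_w=E\int_0^1G_w(s)^{\otimes2}\frac{\lambda_C(s|Z)}{S(s|Z)K(s|Z)}\,ds,\qquad G_w(s)=\int_{[s,1]}\dot\mu_t\{\mu(t|Z)-\mu(s|Z)\}\,dw(t).$$
*If $\lambda_C>0$ almost everywhere, $\Gamma_w$ is positive definite.*

*The estimators (2.1) meet these conditions whenever $\lambda_C$ and $\lambda_D$ have Hölder orders $\alpha,\beta\ge0$ with $\alpha+\beta>d/2$.*

Censoring free of $Z$ corresponds to $\beta=0$ and any $\alpha>d/2$.

*Proof.* Since $w\le Lw_0$, the linear term in Lemma 1(2) is $O_P(\rho)$ uniformly in $w$. By induction, the error after $j$ updates is $O_P(\rho+\zeta^{j+1})$. As $\zeta^{2d+2}\le\rho$, the input of the last update has error $O_P(n^{-1/2})$. The remainder of that update is therefore $o_P(n^{-1/2})$. Over the cyclic permutations, each fold serves once as $\mathcal A$ and once as $\mathcal B$ in the last update. Averaging gives the expansion.

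For the variance, Fubini's theorem gives
$$\psi_w=\psi_w^0+\Xi,\qquad \Xi=\int_0^1\frac{G_w}{SK}\,dM^C,\qquad\operatorname{Var}\Xi=\Gamma_w.$$
Given $(Z,N^*,D)$, the process $M^*(t)=1(C\le t)-\Lambda_C(t\wedge C|Z)$ is a martingale. We have $dM^C(s)=1(D>s)\,dM^*(s)$ and
$$Y(t)=N^*(t)-\int_0^t\{N^*(t)-N^*(s)\}\frac{dM^*(s)}{K(s|Z)}.$$
Since $N^*(t)=N^*(s)$ when $D\le s\le t$, every bounded $\phi(s,Z)$ satisfies
$$E\Big[Y(t)\int_0^1\phi\,dM^C\,\Big|\,Z\Big]=-\int_0^t\{\mu(t|Z)-\mu(s|Z)\}\,\phi\,\lambda_C\,ds.$$
Hence $\operatorname{Cov}(\psi_w^0,\Xi)=-\Gamma_w$, which gives $V_w$.

Suppose that $\lambda_C>0$ almost everywhere and that $c'\Gamma_wc=0$ for some $c\ne0$. Since $(\theta_0'Z,X)$ has a density, $c'\{X-\chi(Z)\}\neq0$ almost surely. Differentiating $c'G_w(s)=0$ then gives
$$m(s,\theta_0'z)\int_{[s,1]}g(t,z)\,dw(t)=0\quad\text{for almost every }(s,z).$$
At interior points, $m=0$ implies $\dot m=0$, because $m\ge0$. So the identity also holds with $\dot m$ in place of $m$. Integrating in $s$ yields $\int g^2dw=0$, which contradicts (5.1) below.

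The last assertion follows from Lemma 7. ∎

The gain can be large. Take Poisson events with a rate $m\ge10$ constant in time, $\lambda_D=0$, $\lambda_C=1$ and $w$ the point mass at 1. The residual in $\psi_w$ has conditional variance $(\mathrm e-1)m$. The residual in $\psi_w^0$ has conditional variance $(\mathrm e-1)m+(2\mathrm e-5)m^2$. Thus $V_w^0\ge3.5\,V_w$.

### 3.3 Rate of convergence with inaccurate hazards

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_{\alpha,\beta}$ be the subclass in which $\lambda_C$ and $\lambda_D$ have Hölder orders $\alpha$ and $\beta$. Put $\sigma=\alpha+\beta$, and note that $\mathcal P_{0,0}=\mathcal P$.

Following Balakrishnan et al. (2023), we also consider known working hazards $\lambda_C^0,\lambda_D^0$. These are arbitrary measurable functions with values in $[1/L_0,L_0]$. For $a,b\in[0,1]$, possibly depending on $n$, define
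$$\mathcal P^0(a,b)=\{P\in\mathcal P:\ |\lambda_C-\lambda_C^0|\le a,\ |\lambda_D-\lambda_D^0|\le b\}.$$

**Theorem 3.** *Let Assumptions 1–3 hold, and let the hazard estimators have Properties H$(a)$ and H$(b)$ with $a,b\le1$. Take $\tau=\min\{\tau_*,(na^2b^2)^{-1/5}\}$ and let $w_0$ be the point mass at $\tau$. Uniformly over such laws,*
$$\hat\vartheta(w_0)-\vartheta_0=O_P\big(n^{-1/2}+n^{-2/5}(ab)^{1/5}\big).$$
*In particular, this rate is attained on $\mathcal P^0(a,b)$. On $\mathcal P_{\alpha,\beta}$, the rate $n^{-1/2}+n^{-2/5}(n^{-1}\log^2n)^{\sigma/(5d)}$ is attained.*

*Proof.* Assumption 3 gives $w_0\in\mathcal W$. The choice of $\tau$ gives $ab\tau^2\le\rho$ and $\rho\asymp n^{-1/2}+n^{-2/5}(ab)^{1/5}$. By Lemma 1(1), along any sequence of laws the error after $j$ updates is $O_P(\rho+\zeta^{j+1})$. This is $O_P(\rho)$ for $j\ge2d+1$.

On $\mathcal P^0(a,b)$, use the integrated working hazards. On $\mathcal P_{\alpha,\beta}$, use (2.1) and Lemma 7. ∎

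### 3.4 Optimality of the rates

Call $r_n$ a *lower bound* on a class if there is $c>0$ such that, for all large $n$, every estimator $\tilde\vartheta$ satisfies $\sup_PP(\|\tilde\vartheta-\vartheta_0\|\ge cr_n)\ge1/4$.

**Theorem 4.** *Let $L$ be large enough, depending only on $d,L_0,\alpha,\beta$.*

*(1) On $\mathcal P^0(a,b)$, the sequence $n^{-1/2}+n^{-2/5}(ab)^{1/5}$ is a lower bound.*

*(2) If $\sigma<d/2$, the sequence $n^{-(2d+4\sigma)/(5d+6\sigma)}$ is a lower bound on $\mathcal P_{\alpha,\beta}$.*

Part (1) matches Theorem 3. In part (2), the exponent is less than $1/2$, so the threshold in Theorem 2 is sharp. At $\sigma=0$, the two theorems show that the minimax rate on $\mathcal P$ is exactly $n^{-2/5}$.

The proof compares two mixtures, as in Robins et al. (2009). Aronow and Lopatto (2026) use overlapping bumps with random signs in a similar way. The particular feature here is that the random perturbation of $(K,S)$ traces a closed loop during $[0,\tau]$. The area of this loop hides the change of index at all later times.

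*Proof.* In part (2), take $\lambda_C^0=\lambda_D^0=1$. Let $K_0,S_0$ be the working survival functions and let $Z$ be uniform. Put $m_0(z)=\exp(z_1-L_0-1)/(2L_0)$. Then $\lambda_1:=\lambda_D^0-m_0/S_0\ge1/(2L_0)$. Primes on functions of $s$ denote time derivatives.

*Step 1: a family of conditional laws.* On $[0,\tau]$ let
$$A(s)=\tau\sin(2\pi s/\tau),\qquad B(s)=\tau\{\cos(2\pi s/\tau)-1\},$$
and let both vanish afterwards. Then $\int B\,dA=-\int A\,dB=\pi\tau^2$. For small real numbers $x,y,r$, define
$$K=K_0(1+xA)\exp\Big(-r\int_0^sB\,dA\Big),\qquad S=S_0(1+yB)\exp\Big(-r\int_0^sA\,dB\Big),$$
and $m=m_0\exp(\pi\tau^2r)$. The hazards are
$$\lambda_C=\lambda_C^0-\frac{xA'}{1+xA}+rBA',\qquad\lambda_D=\lambda_D^0-\frac{yB'}{1+yB}+rAB'.\tag{3.1}$$

On $[0,1]$, let death accompanied by one event have density $m$. Let death without an event have density $-S'-m>0$. There are no other events. Set $C=2$ on $\{C>1\}$ and $D=3$ on $\{D>1\}$. Then $\mu(t|z)=tm$.

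The three observable outcomes are censoring, death with an event and death without an event. Their densities on $[0,1]$ are $-SK'$, $Km$ and $K(-S'-m)$. The remaining mass is $S(1)K(1)$.

Let $\mathcal L$ be the likelihood ratio with respect to $x=y=r=0$. After time $\tau$, both $S$ and $m$ are multiplied by $\exp(\pi\tau^2r)$, and $K$ is divided by it. Hence $\mathcal L=1$ on $\{T>\tau\}$.

On $\{T\le\tau\}$, define $(p,q)$ at time $T$ for the three outcomes, respectively, as
$$(A-A'/\lambda_C^0,\ B),\qquad(A,\ 0),\qquad\big(A,\ (B\lambda_D^0-B')/\lambda_1\big).$$
Put $p=q=0$ on $\{T>\tau\}$. Then $p$ and $q$ are bounded and $|pq|\lesssim\tau$. Up to $O(|r|\tau^2)$, the three likelihood ratios are
$$(1+yq)(1+xp+rBA'/\lambda_C^0),\qquad1+xp,\qquad(1+xp)(1+yq+rAB'/\lambda_1).$$
In the first and third, the coefficient of $r$ is $-pq+O(\tau^2)$. Therefore
$$\mathcal L=1+xp+yq+(xy-r)pq+O(|r|\tau^2)\,1(T\le\tau).\tag{3.2}$$

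*Step 2: two mixtures.* Take a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}\varphi(z-l)^2=1$. With independent uniform signs $\xi_l$, put $\xi(z)=\sum_l\xi_l\varphi(z/h-l)$. This field is bounded and symmetric, and $E\xi(z)^2=1$.

Let $\epsilon>0$ be a small constant, and suppose that
$$nh^d=\epsilon\tau^3,\qquad na^2b^2\tau^5\le1.\tag{3.3}$$
Under the hypotheses $\pm$, use at $z$ the parameters
$$x=\epsilon a\,\xi(z),\qquad y=\pm\epsilon bz_2\,\xi(z),\qquad r=\pm\epsilon^2abz_2.$$
Every resulting law belongs to $\mathcal P$, with an exponential link and index
$$\theta_\pm=(1,\pm\pi\epsilon^2ab\tau^2,0,\dots,0)'.$$
For small $\epsilon$, we have $1/2\le\mathcal L\le2$, and (3.1) shows that the laws belong to $\mathcal P^0(a,b)$.

*Step 3: distance between the mixtures.* Condition on the covariates, and join two sample points if their sup-distance is less than $2h$. Distinct connected components involve disjoint sets of signs, so both mixtures factorize over components. The squared Hellinger distance is at most the sum of its values on the components.

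For a single point, $E_\xi x=E_\xi y=E_\xi(xy-r)=0$. Since $T\le\tau$ has probability $O(\tau)$, (3.2) bounds its contribution by a multiple of $\epsilon^4a^2b^2\tau^5$.

For a component of size $j\ge2$, (3.2) gives
$$\prod_i\mathcal L_i=\prod_i(1+x_ip_i+y_iq_i)+O(c^j\epsilon^2ab\tau),$$
where $c$ denotes a constant that may increase below. Expand the product on the right. Terms with an even number of factors $q$ agree under the two hypotheses. Terms of odd total degree have mean zero over $\xi$. Each remaining term contains $x_ip_i\,y_lq_l$ for some $i\ne l$. Under the reference law its $L^2$ norm is at most $c^j\epsilon^2ab\tau$. Both mixture likelihood ratios are at least $2^{-j}$, so the component contributes at most $c^j\epsilon^4a^2b^2\tau^2$.

Counting spanning trees, the expected number of components of size $j$ is at most
$$\binom nj j^{j-2}(4h)^{d(j-1)}\le n(cnh^d)^{j-1}.$$
By (3.3), the total squared Hellinger distance is at most a multiple of
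$$\epsilon^4na^2b^2\Big\{\tau^5+\tau^2\sum_{j\ge2}(c\epsilon\tau^3)^{j-1}\Big\}\lesssim\epsilon^4.$$
For small $\epsilon$, the total variation distance is thus at most $1/2$. Le Cam's testing inequality shows that $ab\tau^2$ is a lower bound.

*Step 4: choice of the parameters.* For (1), if $na^2b^2>1$, take $\tau=(na^2b^2)^{-1/5}$. Then $ab\tau^2=n^{-2/5}(ab)^{1/5}\ge n^{-1/2}$.

If $na^2b^2\le1$, keep $K_0$ and $S_0$, and compare the two rates $m_0\exp(\pm\epsilon z_2/\sqrt n)$. The likelihood ratio of one observation is $1+O(\epsilon/\sqrt n)$. This gives the lower bound $n^{-1/2}$, which is then the dominant term.

For (2), take $\tau=n^{-(d-2\sigma)/(5d+6\sigma)}$, define $h$ by (3.3), and put $a=h^\alpha$ and $b=h^\beta$. Then $na^2b^2\tau^5=\epsilon^{2\sigma/d}\le1$. The derivatives of order $j$ in $z$ of the two fractions in (3.1) are $O(\epsilon h^{\alpha-j})$ and $O(\epsilon h^{\beta-j})$. The terms in $r$ are linear in $z$. So the laws belong to $\mathcal P_{\alpha,\beta}$. Finally,
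$$ab\tau^2\asymp(n\tau)^{-1/2}=n^{-(2d+4\sigma)/(5d+6\sigma)}.\qquad∎$$

The ties between events and death can be removed by moving each event from $D$ to $(1-n^{-2})D$. The laws stay in the same classes. Outside an event of probability $O(1/n)$, the new sample is a fixed function of the old one, so the bounds persist.

## 4. Conclusion

The index of the BGL model admits $\sqrt n$ inference under covariate-dependent censoring when the two hazards have total smoothness above $d/2$, and not when it is below $d/2$. If the covariates act from time zero, the early part of follow-up always gives the rate $n^{-2/5}$. Theorems 3 and 4 determine exactly how working hazards improve this rate.

Some questions remain. For $0<\sigma<d/2$, our upper and lower Hölder exponents differ by $3x(1-x)/(50+30x)<0.012$, where $x=2\sigma/d$. At $\sigma=d/2$, the upper bound exceeds $n^{-1/2}$ by a logarithmic factor. The lower bounds use the unrestricted dependence between events and death, so submodels that restrict it may allow faster rates. We do not claim that $V_w$ is the semiparametric efficiency bound. The many folds were chosen to simplify the proofs, and we have not studied finite-sample performance.

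## 5. Appendix

### 5.1 Statement and discussion of the assumptions

**Assumption 2.** The covariate $Z$ takes values in $[0,1]^d$ and has a density $f$ with $1/L\le f\le L$. We have $\|\theta_0\|\le L$. On $\theta_0'[0,1]^d$, the functions $m(s,\cdot)$ and their first two derivatives are bounded by $L$. Finally, $E[N^*(t)^2|Z]\le Lt$ for $t\le1$.

**Assumption 3.** For all $t\le1$, $\operatorname{Var}\mu(t|Z)\ge t^2/L$.

Assumption 3 is not used in Theorem 2. It holds, for suitable $L$, in a proportional means model with a nonzero coefficient and a baseline rate bounded below near zero. It fails if $m$ is continuous and $m(0,\cdot)$ is constant.

Poincaré's inequality on the cube gives $\operatorname{Var}\mu(t|Z)\lesssim\int g(t,z)^2dz$. Hence
$$\iint g(t,z)^2\,dz\,dw(t)\gtrsim\tau^2\qquad(w\in\mathcal W).\tag{5.1}$$

Let $\alpha>0$ and $j=\lceil\alpha\rceil-1$. A hazard has *Hölder order* $\alpha$ if, for every $t$, its derivatives in $z$ up to order $j$ are bounded by $L$, and those of order $j$ are $(\alpha-j)$-Hölder with constant $L$. Order zero imposes nothing beyond Assumption 1. No smoothness in time is required.

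**Property H$(a)$.** For a constant $L_1$ and all large $n$, each $\hat\Lambda(\cdot|z)$ has total variation at most $L_1$ and jumps of absolute size at most $1/2$. Moreover,
$$\hat\Lambda(t|z)-\Lambda(t|z)=\int_0^t\gamma(s,z)\,ds+\mathbb M(t,z),$$
where the processes are jointly measurable, are adapted to one filtration, and satisfy the following conditions.

1. We have $|\gamma|\le L_1$ and $\int E\gamma(s,z)^2dz\le L_1a^2$ for every $s$.
2. Each $\mathbb M(\cdot,z)$ is a martingale starting at zero, and
$$|d\langle\mathbb M(\cdot,z),\mathbb M(\cdot,\tilde z)\rangle_s|\le L_1\ell^{-1}1(z\sim\tilde z)\,ds.$$
Here $\ell\to\infty$, and $z\sim\tilde z$ means that the points share a cell of a deterministic partition whose cells have volume at most $L_1\ell/n$.

We call the estimator *consistent* if $E\iint\gamma^2\,ds\,dz\to0$. A bounded working hazard with error $a$ satisfies the property with $\mathbb M=0$ and $\ell=n$.

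The property implies $\exp(-2L_1)\le\hat W_C,\hat W_D\le\exp(L_1)$. These processes and $\hat R$ have uniformly bounded total variation. We take $c_*=\exp(-2L_1-L)/L$.

### 5.2 Two auxiliary lemmas

For one block, put
$$v=\hat W_CK,\qquad v_D=\hat W_DS,\qquad e(t,z)=\int_0^t\{v_D(s-,z)-1\}\,v(ds,z).$$
These functions are uniformly bounded. With $\ell$ the smaller of its two values, define
$$\epsilon_n^2=\ell^{-1}+E\iint(\gamma_C^2+\gamma_D^2)\,ds\,dz,\qquad\mathfrak b=ab\tau^2+n^{-1/2}\epsilon_n.$$

**Lemma 5.** *Under Assumptions 1 and 2 and Properties H$(a)$ and H$(b)$, the following hold for $t\le\tau$.*

*(1) Given the two training folds, $E[d\hat Y(t)|Z]=v(t,Z)m(t,\theta_0'Z)\,dt$ and $E[\hat R(t)|Z]=(v+e)(t,Z)$.*

*(2) If $|\phi|\le1$ and $\phi$ is independent of the training folds, then $E|\int\phi(z)e(t,z)\,dz|\lesssim\mathfrak b$.*

*(3) We have $\int E\{(v-1)^2+(v_D-1)^2+e^2\}(t,z)\,dz\lesssim\epsilon_n^2$ and $E|\hat Y(t)-Y(t)|+E|\hat R(t)-R(t)|\lesssim\epsilon_n$. Also, $v(t,z)-1$ is the sum of a term bounded by a multiple of $t$ and a term with second moment $O(1/\ell)$.*

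*Proof.* We have $E[dN|Z]=Km\,ds$, $P(T\ge s|Z)=SK$ and $E[dN^C|Z]=SK\lambda_C\,ds$. These give the first formula in (1). They also give $E[\hat R(t)|Z]=1+\int_0^tv_D(s-)\,dv(s)=v+e$.

Next, $dv=v(s-)(\gamma_C\,ds+d\mathbb M_C)$. Write $v-1=F_C+\mathbb N_C$ for the corresponding drift and martingale parts, and similarly $v_D-1=F_D+\mathbb N_D$. The assertions in (3) about $v$, $v_D$ and $e$ follow from boundedness, Cauchy–Schwarz and the bracket bound. For $e$, we first condition on the fold giving $\hat\Lambda_D$. The other assertions in (3) follow in the same way from $d\hat Y-dY=\{v(s-)-1\}\,dN/K$ and
$$d\hat R-dR=(\hat W_C\hat W_D)(s-)\,1(T\ge s)\,d(\hat\Lambda_C-\Lambda_C)-\frac{(vv_D)(s-)-1}{SK}\,dM^C.$$

For (2), decompose
$$e(t)=\int_0^tF_D\,dF_C+\int_0^t\mathbb N_D\,dF_C+\int_0^t\{v_D(s-)-1\}\,d\mathbb N_C.$$
By Cauchy–Schwarz in $(z,P)$, the first term contributes $O(abt^2)$. For the other two, we use
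$$\ell^{-1}\iint_{z\sim\tilde z}|H(z)H(\tilde z)|\,dz\,d\tilde z\lesssim n^{-1}\int H^2,$$
which holds for every function $H$ and each of the two partitions, with its own $\ell$.

For the second term, condition on the censoring fold and take $H=\gamma_C(s,\cdot)$. Its integral against $\phi$ then has second moment $O(\epsilon_n^2/n)$. For the third term, condition on the other training fold and take $H=v_D(s-,\cdot)-1$. By (3), the same bound results. ∎

Now fix $\theta=(1,\vartheta')'$ with $\|\theta\|\le2L$, and fix the intervals $I_l$. Put $p_l=P(\theta'Z\in I_l)$. For an independent copy $\tilde Z$ of $Z$, write $\langle H\rangle=E[\kappa(Z,\tilde Z)H(Z,\tilde Z)]$, the expectation being over $(Z,\tilde Z)$ only. Let
$$J^0(t)=\langle(X-\tilde X)^{\otimes2}g(t,Z)^2\rangle.$$

**Lemma 6.** *Let Assumption 2 hold and suppose that $\max_l|kp_l-1|\le1/2$.*

*(1) We have $1/2\le E\kappa(z,\tilde Z)\le3/2$ and $\langle|\theta'(Z-\tilde Z)|\rangle\lesssim1/k$.*

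*(2) For $w\in\mathcal W$, the least eigenvalue of $\int J^0dw$ is at least a positive constant times $\tau^2$.*

*(3) Fix the law, and let $\theta\to\theta_0$, $k\to\infty$ and $\max_l|kp_l-1|\to0$. Let $\chi_n(Z)$ be the conditional mean of $X$ given the interval containing $\theta'Z$. Then $E\|\chi_n-\chi\|\to0$, and $J^0(t)\to2E\dot\mu_t^{\otimes2}$ uniformly in $t$.*

*Proof.* (1) The first quantity equals some $kp_l$. The second is at most $k\sum_lp_l^2|I_l|$, and $\sum_l|I_l|\lesssim1$.

(2) The pair $(\theta'Z,X)$ has density $f_\theta(u,x)=f(u-\vartheta'x,x)\le L$. For a unit vector $c$ and $\epsilon>0$, it follows that
$$\langle1(|c'(X-\tilde X)|\le\epsilon)\rangle\lesssim k\sum_lp_l\,\epsilon|I_l|\lesssim\epsilon.$$
We have $\int g^2dw\le L^2\tau^2$. By (1) and (5.1), $\langle\int g(t,Z)^2dw\rangle\gtrsim\tau^2$. Hence $c'(\int J^0dw)c\ge\epsilon^2\tau^2(c_1-c_2\epsilon)$ for positive constants $c_1,c_2$. Take $\epsilon=c_1/(2c_2)$.

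(3) Choose a bounded Lipschitz function $\phi$ with $E\|\chi(Z)-\phi(\theta_0'Z)\|\le\epsilon$. Then
$$\sum_l\Big\|\int_{I_l}\int\{x-\phi(u)\}f_{\theta_0}(u,x)\,dx\,du\Big\|\le\epsilon.$$
Approximating $f$ in $L^1(\mathbb R^d)$ by continuous functions shows that $f_\theta\to f_{\theta_0}$ in $L^1$. So the same sum with $f_\theta$ is at most $\epsilon+o(1)$. That sum is the $L^1$ distance between $\chi_n$ and the conditional mean of $\phi(\theta'Z)$ given the interval. By (1), this conditional mean tends to $\phi(\theta_0'Z)$ in $L^1$. Thus $\limsup E\|\chi_n-\chi\|\le2\epsilon$, and $\epsilon$ is arbitrary.

In $J^0$, center $X$ and $\tilde X$ at their common value of $\chi_n$. The cross terms vanish. In the square involving $\tilde X$, part (1) allows us to replace $g(t,Z)$ by $g(t,\tilde Z)$. Each square then tends to $E\dot\mu_t^{\otimes2}$, uniformly in $t$. ∎

### 5.3 Proof of Lemma 1

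The hypotheses give $\mathfrak b\lesssim\rho\lesssim\zeta$.

*Step 1: the preliminary estimator.* Fix $z$ in a cube $Q$ of side $\eta$, and put $\bar v(s)=\eta^{-d}\int_Qvf\ge c_*$. Lemma 5 gives
$$E|\bar R(s)\vee c_*-\bar v(s)|\lesssim(n\eta^d)^{-1/2}+\eta^{-d}\mathfrak b\lesssim\eta.$$
Given the training folds and $\bar R$, the variable $\check\mu(t|z)$ has mean
$$\int_0^t\frac{\bar v(s)}{\bar R(s)\vee c_*}\,m(s,\theta_0'z)\,ds+O(\tau\eta).$$
Its conditional variance is $O(\tau/(n\eta^d))=O(\tau^2\eta^2)$. Hence $E|\check\mu-\mu|(t|z)\lesssim\tau\eta$. Taking difference quotients with step $\sqrt\eta$ gives
$$\sup_{t\le\tau,\,z}E|\hat g_j(t,z)-\theta_{0j}g(t,z)|\lesssim\tau\zeta.\tag{5.2}$$
Together with (5.1), this yields $\theta^{\rm prel}-\theta_0=O_P(\zeta)$.

*Step 2: conditioning.* In an update, each $p_l$ is a sum of $\nu/k+O(1)$ uniform spacings, and $\nu/k\asymp n^{1/3}$. Chernoff's bound and a union bound give $\max_l|kp_l-1|=o_P(1)$. We condition on $\theta$ and the intervals. The conditions of Lemma 6 then hold with probability tending to one.

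Write $O_1(x)$ for a term whose conditional expected norm is at most a constant times $x$, uniformly in $t\le\tau$. Since $w\le Lw_0$, its integral against $w$ is $O_P(x)$ uniformly in $w\in\mathcal W$. The functions $v,e$ refer to the block of $\mathcal A$, and $\tilde v,\tilde e$ to that of $\mathcal B$.

*Step 3: the matrix $J$.* Put
$$\bar J(t)=\Big\langle(X-\tilde X)^{\otimes2}g(t,Z)\int_0^tv(s,Z)\tilde v(s,\tilde Z)\dot m(s,\theta_0'Z)\,ds\Big\rangle.$$
The products $\hat R_i\hat R_j$ have bounded total variation and are independent of $\hat g$. Integration by parts and (5.2) let us replace $\hat g$ by $g$ in $J$, at a cost $O_1(\tau^2\zeta)$.

Given the training folds, the resulting two-sample U-statistic has a kernel bounded by a multiple of $\tau^2\kappa$. Its variance is $O(\tau^4(n^{-1}+kn^{-2}))$. Its mean is $\bar J$ with $(v+e)(\tilde v+\tilde e)$ in place of $v\tilde v$.

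In a term containing $e$, integrate first over $\tilde Z$. By Lemma 6(1), this leaves $e$ tested against a function of size $O(\tau)$ that is independent of its block. Lemma 5(2) bounds the term by $O_1(\tau^2\mathfrak b)$. The same argument applies to $\tilde e$. Hence
$$J(t)=\bar J(t)+O_1(\tau^2\zeta).\tag{5.3}$$

Moreover,
$$\|\bar J(t)-J^0(t)\|\lesssim\tau\int_0^\tau\!\!\int(|v-1|+|\tilde v-1|)\,dz\,ds.$$
By Lemma 5(3), this is at most a multiple of $\tau^2\{\tau+o_P(1)\}$. In case (2) it is $o_P(1)$. Choose $\tau_*$ small and apply Lemma 6(2). In both cases,
$$\sup_{w\in\mathcal W}\Big\|\Big(\int J\,dw\Big)^{-1}\Big\|\lesssim\tau^{-2}\tag{5.4}$$
with probability tending to one. In case (2), Lemma 6 also shows that $\Sigma_w^{-1}$ is bounded and that $\int J\,dw=2\Sigma_w+o_P(1)$ uniformly in $w$.

*Step 4: the vector $U$.* Let $\bar U$ be the mean of $U$ over $\mathcal A$ and $\mathcal B$. Removing $e$ and $\tilde e$ as in Step 3 gives
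$$\bar U(t)=\Big\langle(X-\tilde X)\hat g(t,Z)\int_0^tv\tilde v\,\{m(s,\theta_0'Z)-m(s,\theta_0'\tilde Z)\}\,ds\Big\rangle+O_1(\tau^2\mathfrak b).$$
Since $\theta_0'(Z-\tilde Z)=\theta'(Z-\tilde Z)+(X-\tilde X)'\Delta$, the expression in braces equals
$$\dot m(s,\theta_0'Z)(X-\tilde X)'\Delta+O\big(\|\Delta\|^2+|\theta'(Z-\tilde Z)|\big).$$
By (5.2), (5.3) and Lemma 6(1),
$$\bar U(t)-J(t)\Delta=O_1\big(\tau^2\{\zeta\|\Delta\|+\|\Delta\|^2+k^{-1}+\mathfrak b\}\big).\tag{5.5}$$

Let $\Phi_t^{\mathcal A}(O_i)$ and $\Phi_t^{\mathcal B}(O_j)$ be the means of $\Phi_t$ over its other argument. We have
$$\|\Phi_t\|\lesssim\tau\kappa\{N_i(\tau)+N_j(\tau)\},\qquad\|\Phi_t^{\mathcal A}(O)\|+\|\Phi_t^{\mathcal B}(O)\|\lesssim\tau\{N(\tau)+\tau\}.$$
The second moments are thus $O(k\tau^3)$ and $O(\tau^3)$. Hoeffding's decomposition gives
$$U-\bar U=\frac1\nu\sum_{i\in\mathcal A}\{\Phi_t^{\mathcal A}(O_i)-\bar U\}+\frac1\nu\sum_{j\in\mathcal B}\{\Phi_t^{\mathcal B}(O_j)-\bar U\}+O_1\Big(\frac{\sqrt{k\tau^3}}n\Big).\tag{5.6}$$
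In particular, $U-\bar U=O_1(\tau^2\rho)$. Since
$$\vartheta^+(w)-\vartheta_0=\Big(\int J\,dw\Big)^{-1}\int(U-J\Delta)\,dw,$$
part (1) follows from (5.4)–(5.6).

*Step 5: the linear term.* In case (2), $\epsilon_n\to0$ and $k^{-1}+\mathfrak b+\sqrt k/n=o(n^{-1/2})$. It remains to identify the two sums in (5.6). It suffices to argue along deterministic sequences satisfying the conditions of Lemma 6(3). Writing $x$ for the last $d-1$ coordinates of $z$, we have
$$\Phi_t^{\mathcal A}(O)=\hat g(t,Z)\int\kappa(Z,z)(X-x)\int_0^t\big\{(\tilde v+\tilde e)(s,z)\,d\hat Y(s)-\hat R(s)\tilde v(s,z)m(s,\theta_0'z)\,ds\big\}f(z)\,dz.$$
Make the following replacements in turn. Each has $L^1$ cost $o(1)$, uniformly in $t$.

- Replace $\hat g$ by $g$, using (5.2).
- Replace $(\tilde v,\tilde e)$ by $(1,0)$, and then $(\hat Y,\hat R)$ by $(Y,R)$, using Lemma 5(3).
- Replace $m(s,\theta_0'z)$ by $m(s,\theta_0'Z)$, using Lemma 6(1).
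- Replace $\int\kappa(Z,z)(X-x)f(z)\,dz$ by $X-\chi(Z)$, using Lemma 6(3).

The result is $\psi_t(O)$. Both $\Phi_t^{\mathcal A}$ and $\psi_t$ are bounded by a multiple of the square integrable variable $1+N(1)$. The convergence therefore holds in $L^2$.

The formula for $\Phi_t$ is symmetric in $i$ and $j$ except for $\hat g(t,Z_i)$. By (5.2) and Lemma 6(1), this factor may be replaced by $g(t,Z_j)$. So $\Phi_t^{\mathcal B}\to\psi_t$ in $L^2$ as well. Since $E\psi_t=0$, a conditional variance bound turns (5.6) into
$$U(t)-\bar U(t)=\frac1\nu\sum_{i\in\mathcal A\cup\mathcal B}\psi_t(O_i)+O_1\big(o(n^{-1/2})\big).$$
Together with (5.5) and $\int J\,dw=2\Sigma_w+o_P(1)$, this proves part (2). ∎

### 5.4 Convergence of the hazard estimators

**Lemma 7.** *Under Assumptions 1 and 2, if $\lambda_C$ has Hölder order $\alpha\ge0$, the estimator (2.1) has Property H$(a)$ with $a=(n^{-1}\log^2n)^{\alpha/d}$. It is consistent under each fixed law, even when $\alpha=0$. The same holds for $\hat\Lambda_D$ with $\beta$.*

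*Proof.* The weights satisfy $|\omega_i(s,z)|\lesssim\ell^{-1}1(Z_i\in Q)$. They vanish unless $Q$ contains at most $2L\ell$ points. Hence the total variation is bounded and the jumps are $O(1/\ell)$.

Use the filtration generated by the covariates and the processes $(N_i^C,N_i^D)$. The weights are predictable, and the required decomposition holds with
$$\mathbb M(t,z)=\sum_i\int_0^t\omega_i\,dM_i^C,\qquad\gamma(s,z)=\sum_i\omega_i(s,z)\lambda_C(s|Z_i)-\lambda_C(s|z).$$
The bracket bound and the boundedness of $\gamma$ follow from the bound on the weights.

The expected number of points in $Q$ is at most $L\ell$, and the least eigenvalue of $E\mathbf G(s)$ is at least $2c_G$. By Bernstein's inequality applied entrywise, the weights are set to zero with probability $O(\exp(-c\ell))$, for each $(s,z)$. This is smaller than any power of $1/n$. Otherwise they reproduce polynomials of degree $\lceil\alpha\rceil$, and Taylor's formula gives $|\gamma|\lesssim h^\alpha$. This proves Property H$(a)$.

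For consistency, hold the weights fixed and view $\gamma$ as a linear function of $\lambda_C$. The bound on the weights shows that this map is bounded from $L^1(ds\,dz)$ to $L^1(dP\,ds\,dz)$, uniformly in $n$. It tends to zero on continuous functions, because the weights sum to one whenever they are not set to zero. By density it tends to zero on $\lambda_C$. Since $\gamma$ is bounded, $E\iint\gamma^2\to0$. ∎
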